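\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,boxruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\flow}{f_{\mathrm{low}}}

\begin{document}

\title{\textbf{A short complexity proof for Riemannian finite-difference methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-difference methods minimize a function on a Riemannian manifold without access to its derivatives. Taminiau, Massart and Grapiglia introduced two adaptive methods of this kind. On a $d$-dimensional manifold, both reach an $\epsilon$-critical point within $O(d\epsilon^{-2})$ function evaluations, using $O(d\epsilon^{-2})$ and $O(\epsilon^{-2})$ retractions respectively. We give a short proof of these bounds from one lemma and one potential, which drops by at least one at each iteration. The proof does not need to bound the parameter that controls the finite-difference accuracy. As a result, the initial value of that parameter disappears from the leading term. We also show that the original explicit bounds omit a necessary logarithmic term, which is independent of $\epsilon$. We prove them with this term restored for all initial parameters, and exactly as stated when $\epsilon$ is small enough.
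\end{abstract}

\section{Introduction} \label{sec:intro}

This paper concerns the minimization of a smooth function $f$ on a Riemannian manifold $\M$ of dimension $d$, when only values of $f$ can be computed. The goal is an $\epsilon$-critical point, that is, a point where the Riemannian gradient has norm at most $\epsilon$. The cost is measured in function evaluations and retractions.

Available approaches include direct search \cite{KRZ} and Gaussian smoothing \cite{LBM}. In Euclidean space, Grapiglia \cite{Grapiglia} obtained an $O(d\epsilon^{-2})$ evaluation bound with finite differences, tying the stepsize and the difference interval to one adaptive estimate of the smoothness constant $L$. Related trust-region and proximal methods are studied in \cite{DG,LST}. Taminiau, Massart and Grapiglia \cite{TMG} carried this approach to manifolds and split the estimate in two: $\sigma_k$ sets the stepsize and $\tau_k$ sets the difference interval. Their main result \cite[Theorem 3.1, Corollaries 3.4 and 4.5]{TMG} bounds the cost of the resulting intrinsic and extrinsic methods.

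The proof in \cite{TMG}, the only one we know of, has two stages. First, assuming that $\tau_k$ is bounded, it sorts the iterations into four classes and relates their cardinalities. Second, it proves $\tau_k\le\max\{\tau_0,4L\}$ by an induction with three cases, supported by lemmas on approximate gradients. Both stages must track how a rejected step passes an increase of $\sigma_k$ on to $\tau_k$.

Our first contribution is a proof that avoids this bookkeeping. Each of the two tests in the algorithm has its own parameter, which it doubles on failure, and it can fail only while that parameter is below $L$. Additional increases of $\tau_k$ do no harm, so the only link between the parameters that we need is $\sigma_k\le\tau_k$. The upper bound on $\tau_k$, its induction and the distinction between two kinds of rejected steps all become unnecessary, and a single potential replaces the cardinality estimates. The conclusion is also stronger: the factor $\max\{\tau_0,4L\}$ in front of $\epsilon^{-2}$ becomes $\max\{\sigma_0,2L\}$.

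The tools themselves are known. The local estimates are condensed from \cite{Grapiglia,TMG}. Balancing doublings of a parameter against halvings is classical \cite{NP,CGT}. Potentials that combine the objective with the stepsize appear in \cite{PS,BKLL}, and potentials with logarithmic stepsize penalties, like ours, were used for evolution strategies by Akimoto, Auger and Glasmachers \cite{AAG}. No result from these works is assumed below.

Our second contribution is a correction. The explicit bounds of \cite{TMG} do not depend on $\sigma_0$, and they are false when $\sigma_0$ is extremely small. The iteration count needs the extra term $\log_2(\tau_0/\sigma_0)$, which does not affect the orders in $d$ and $\epsilon$. We prove the three statements with this term under their original hypotheses. We also recover them without it when $\epsilon$ is small enough and, for the two corollaries, whenever $\tau_0\le10^4\sigma_0$.

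Section~\ref{sec:prelim} gives the assumptions and the lemma. Sections~\ref{sec:int} and~\ref{sec:ext} complete the proof for the intrinsic and extrinsic methods. Section~\ref{sec:compare} compares our constants with those of \cite{TMG}.

\paragraph{Notation:} The inner product and norm on a tangent space $T_x\M$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, the base point being clear from the context. We set $\log_2^+t=\max\{0,\log_2t\}$.

\section{Preliminary material} \label{sec:prelim}

\subsection{Basic tools and definitions}

Let $f:\M\to\R$ be continuously differentiable. Its Riemannian gradient $\grad f(x)\in T_x\M$ represents the differential: $Df(x)[\eta]=\langle\grad f(x),\eta\rangle$ for $\eta\in T_x\M$. We fix a retraction, that is, a smooth family of maps $R_x:T_x\M\to\M$ with $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$; see \cite{AMS}. As in \cite{TMG}, each $R_x$ is defined on all of $T_x\M$.

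\subsection{Problem assumptions and an auxiliary result}

We work under the assumptions of \cite{TMG}, the first of which goes back to \cite{BAC}.

\begin{description}
\item[A1.] There is $L_\M>0$ such that, for all $x\in\M$ and $\eta\in T_x\M$,
\[
|f(R_x(\eta))-f(x)-\langle\grad f(x),\eta\rangle|\le\frac{L_\M}{2}\|\eta\|^2.
\]
\item[A2.] The function $f$ is bounded below on $\M$ by a constant $\flow$.
\end{description}

The following lemma describes when each of the two tests of the algorithm can fail.

\begin{lemma}[Condensed from Lemmas 2.2 and 2.3 in \cite{TMG}] \label{lem:tests}
Assume A1, and let $L\ge L_\M$ and $0<\sigma\le\tau$. Let $x\in\M$ satisfy $\|\grad f(x)\|>\epsilon>0$, and let $g\in T_x\M$ satisfy
\begin{equation} \label{eq:error}
\delta:=\|g-\grad f(x)\|\le\frac{L}{\tau}\cdot\frac{\epsilon}{5}.
\end{equation}
\begin{enumerate}
\item[(i)] If $\|g\|<4\epsilon/5$, then $\tau<L$.
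\item[(ii)] If $\|g\|\ge4\epsilon/5$ and $f(x)-f(R_x(-g/\sigma))<\|g\|^2/(4\sigma)$, then $\sigma<L$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), the triangle inequality gives $\delta>\epsilon/5$, so $\tau<L$. In case (ii), suppose that $\sigma\ge L$. Then $\tau\ge L$, so $\delta\le\epsilon/5\le\|g\|/4$. By A1 and the Cauchy--Schwarz inequality,
\[
f(x)-f(R_x(-g/\sigma))\ge\frac{\|g\|^2-\delta\|g\|}{\sigma}-\frac{L\|g\|^2}{2\sigma^2}
\ge\Big(1-\frac14-\frac12\Big)\frac{\|g\|^2}{\sigma},
\]
which contradicts the hypothesis.
\end{proof}

\section{The intrinsic finite-difference method} \label{sec:int}

Algorithm~\ref{alg:int} restates Algorithm 1 of \cite{TMG}. When a gradient is reused, the original skips Step 1.2. This makes no difference, because that gradient has already passed the test.

\begin{algorithm}[ht]
\caption{Int-RFD \cite{TMG}} \label{alg:int}
\textbf{Step 0.} Choose $x_0\in\M$, $\epsilon>0$ and $0<\sigma_0\le\tau_0$. For $k=0,1,\dots$, perform the steps below. Any of $x_k,\sigma_k,\tau_k$ that is not updated keeps its value.\\
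\textbf{Step 1.1.} If $k\ge1$ and $(x_k,\tau_k)=(x_{k-1},\tau_{k-1})$, reuse $g_k=g_{k-1}$. Otherwise, take an orthonormal basis $e_1,\dots,e_d$ of $T_{x_k}\M$ and compute
\begin{equation} \label{eq:fd}
g_k=\sum_{l=1}^d\frac{f(R_{x_k}(h_ke_l))-f(x_k)}{h_k}\,e_l,
\qquad h_k=\frac{2\epsilon}{5\sqrt d\,\tau_k}.
\end{equation}
\textbf{Step 1.2 (refine).} If $\|g_k\|<4\epsilon/5$, set $\tau_{k+1}=2\tau_k$ and end the iteration.\\
\textbf{Step 1.3 (accept).} Let $y_k=R_{x_k}(-g_k/\sigma_k)$. If $f(x_k)-f(y_k)\ge\|g_k\|^2/(4\sigma_k)$, set $x_{k+1}=y_k$ and $\sigma_{k+1}=\sigma_k/2$, and end the iteration.\\
\textbf{Step 1.4 (reject).} Set $\sigma_{k+1}=2\sigma_k$. If $\sigma_{k+1}>\tau_k$, also set $\tau_{k+1}=2\tau_k$.
\end{algorithm}

We say that an iteration refines, accepts or rejects according to the step at which it ends. The updates never decrease $\tau_k$, and they preserve $\sigma_k\le\tau_k$. Let
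\[
T=\inf\{k\in\N:\|\grad f(x_k)\|\le\epsilon\},\qquad \Delta=f(x_0)-\flow.
\]
We assume throughout that $x_0$ is not already $\epsilon$-critical, so that $1\le T\le\infty$. Let $\FE(\epsilon)$ and $\RE(\epsilon)$ count the function evaluations and retractions in the iterations $k<T$. Let $\FE_g$ and $\RE_g$ be the corresponding costs of one vector $g_k$ when $f(x_k)$ is known.

The main theorem uses neither A1 nor the formula for $g_k$.

\begin{theorem} \label{thm:main}
Assume A2. Let $\Lambda\ge\sigma_0$ be such that, for all $k<T$,
\begin{equation} \label{eq:ceiling}
\tau_{k+1}\le\Lambda\ \text{ if iteration $k$ refines},\qquad
\sigma_{k+1}\le\Lambda\ \text{ if iteration $k$ rejects}.
\end{equation}
Then
\begin{equation} \label{eq:N}
T\le N(\Lambda):=\log_2^+\frac{\Lambda}{\tau_0}+\log_2\frac{\Lambda}{\sigma_0}+\frac{25}{2}\Lambda\Delta\epsilon^{-2},
\end{equation}
and
\[
\FE(\epsilon)\le(\FE_g+2)N(\Lambda),\qquad \RE(\epsilon)\le(\RE_g+1)N(\Lambda).
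\]
In particular, if $\tau_k\le\tau_{\max}$ for all $k<T$, these bounds hold with $\Lambda=\tau_{\max}$.
\end{theorem}

\begin{proof}
Only rejections increase $\sigma_k$, so $\sigma_k\le\Lambda$ for every integer $k\le T$. For these $k$, all three terms of
\[
\Phi_k=\log_2^+\frac{\Lambda}{\tau_k}+\log_2\frac{\Lambda}{\sigma_k}+\frac{25\Lambda}{2\epsilon^2}\big(f(x_k)-\flow\big)
\]
are nonnegative. Consider an iteration $k<T$.
\begin{itemize}
\item If it refines, the first term drops by $1$, since $2\tau_k\le\Lambda$. The others are unchanged.
\item If it rejects, the second term drops by $1$. The others do not increase.
\item If it accepts, $f$ drops by at least $(4\epsilon/5)^2/(4\Lambda)=4\epsilon^2/(25\Lambda)$, so the third term drops by at least $2$. The second rises by $1$ and the first is unchanged.
\end{itemize}
Hence $0\le\Phi_k\le\Phi_0-k$ for every integer $k\le T$, which gives $T\le\Phi_0=N(\Lambda)$. An iteration costs at most one vector $g_k$, the values $f(x_k)$ and $f(y_k)$, and the retraction defining $y_k$. This gives the other two bounds.

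Finally, suppose that $\tau_k\le\tau_{\max}$ for $k<T$; in particular $\sigma_0\le\tau_{\max}$. If iteration $k<T$ refines or rejects, then $x_{k+1}=x_k$, so $k+1<T$ and $\sigma_{k+1}\le\tau_{k+1}\le\tau_{\max}$. Thus \eqref{eq:ceiling} holds with $\Lambda=\tau_{\max}$.
\end{proof}

Under A1, Lemma~\ref{lem:tests} supplies $\Lambda$ directly.

\begin{corollary} \label{cor:int}
Assume A1 and A2, and let $\Lambda=\max\{\sigma_0,2L_\M\}$. Then Int-RFD satisfies
\[
\FE(\epsilon)\le(d+2)N(\Lambda),\qquad \RE(\epsilon)\le(d+1)N(\Lambda).
\]
\end{corollary}

\begin{proof}
Put $L=L_\M$. By A1 with $\eta=h_ke_l$, each coordinate of $g_k-\grad f(x_k)$ in the basis used in \eqref{eq:fd} has absolute value at most $Lh_k/2$. The norm of this vector is therefore at most $\sqrt d\,Lh_k/2=L\epsilon/(5\tau_k)$. This is \eqref{eq:error}, and it persists when $g_k$ is reused. By Lemma~\ref{lem:tests}, an iteration $k<T$ refines only if $\tau_k<L$ and rejects only if $\sigma_k<L$. So \eqref{eq:ceiling} holds, and Theorem~\ref{thm:main} applies with $\FE_g=\RE_g=d$.
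\end{proof}

These bounds are nonincreasing in $\tau_0$, whereas those of \cite{TMG} grow linearly for large $\tau_0$. In exact arithmetic, this supports the advice given there to take $\tau_0$ much larger than $\sigma_0$.

\section{The extrinsic finite-difference scheme} \label{sec:ext}

Now let $\M$ be a Riemannian submanifold of a Euclidean space $\E$, and let $f$ be defined and differentiable on all of $\E$.

\begin{description}
\item[A3.] There is $L_\E\ge0$ such that, for all $x,\eta\in\E$,
\[
|f(x+\eta)-f(x)-\langle\nabla f(x),\eta\rangle|\le\frac{L_\E}{2}\|\eta\|^2.
\]
\end{description}

The method Ext-RFD \cite[Algorithm 2]{TMG} is Algorithm~\ref{alg:int} with $x_k+h_ke_l$ in place of $R_{x_k}(h_ke_l)$ in \eqref{eq:fd}. Thus $\FE_g=d$ and $\RE_g=0$.

\begin{corollary} \label{cor:ext}
Assume A1, A2 and A3, and let $\Lambda=\max\{\sigma_0,2L_\M,2L_\E\}$. Then Ext-RFD satisfies
\[
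\FE(\epsilon)\le(d+2)N(\Lambda),\qquad \RE(\epsilon)\le N(\Lambda).
\]
\end{corollary}

\begin{proof}
Put $L=\max\{L_\M,L_\E\}$. Since $e_l$ is tangent, $\langle\nabla f(x_k),e_l\rangle=Df(x_k)[e_l]=\langle\grad f(x_k),e_l\rangle$. By A3 with $\eta=h_ke_l$, each coordinate of $g_k-\grad f(x_k)$ again has absolute value at most $Lh_k/2$. The rest of the proof of Corollary~\ref{cor:int} applies, now with $\RE_g=0$.
\end{proof}

This completes the complexity analysis of both methods.

\section{Comparison with the original bounds} \label{sec:compare}

The bounds stated in \cite{TMG} are
\begin{equation} \label{eq:original}
\FE(\epsilon)\le(\FE_g+2)B,\quad \RE(\epsilon)\le(\RE_g+1)B,\quad\text{where}\quad
B=2\log_2\frac{\tau_{\max}}{\tau_0}+\frac{25}{2}\tau_{\max}\Delta\epsilon^{-2}.
\end{equation}
In Theorem 3.1 of that paper, stated for Int-RFD under A2, $\tau_{\max}$ is an assumed bound on $\tau_k$ for $k<T$. Its Corollaries 3.4 and 4.5 have the hypotheses of our Corollaries~\ref{cor:int} and~\ref{cor:ext}. They take $\tau_{\max}=\max\{\tau_0,4L\}$, with $L=L_\M$ and $L=\max\{L_\M,L_\E\}$ respectively.

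Set $\rho=\log_2(\tau_0/\sigma_0)$. The function $N$ is increasing, our choices of $\Lambda$ are at most $\tau_{\max}$, and
\[
N(\tau_{\max})=B+\rho.
\]
We have therefore proved all three statements with $B+\rho$ in place of $B$. The following example shows that a correction is necessary.

\begin{example} \label{ex:counter}
Let $\M=\E=\R$, $R_x(\eta)=x+\eta$ and $e_1=1$, so that the two methods generate the same iterates. Let $f(x)=x^2/2$, with $L_\M=L_\E=1$ and $\flow=0$. Take $x_0=1$, $\epsilon=1/2$, $\tau_0=4$ and $\sigma_0=2^{-m}$ for an integer $m\ge1$. Then $h_0=1/20$ and $g_0=41/40$.

While $\sigma_k\le1/2$, acceptance would require a decrease of at least $g_0^2/2>1/2=\Delta$. Hence the first $m$ iterations reject, and $\tau_k$ stays equal to $4$. The next iteration has $\sigma_m=1$ and accepts the $\epsilon$-critical point $-1/40$. So $T=m+1=\rho-1$, and both $\FE(\epsilon)$ and $\RE(\epsilon)$ are at least $m+1$.

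On the other hand, $\tau_{\max}=4$ and $B=100$ for every $m$. For $m\ge300$, both inequalities in \eqref{eq:original} fail for both methods. Letting $m\to\infty$ shows that the coefficient of $\rho$ in $T\le B+\rho$ cannot be reduced.
\end{example}

The discrepancy comes from one step in the proof of \cite[Theorem 3.1]{TMG}. With $r$ rejections and $a$ acceptances, that proof uses $2^{r-a}\tau_0\le\tau_{\max}$, whereas the updates give only $2^{r-a}\sigma_0\le\tau_{\max}$. The omission matters only when $\rho$ is large.

\begin{proposition} \label{prop:original}
The bounds \eqref{eq:original} hold without correction in the following cases:
\begin{enumerate}
\item[(a)] in the setting of \cite[Theorem 3.1]{TMG}, if $\rho\le dB/2$;
\item[(b)] in the settings of \cite[Corollaries 3.4 and 4.5]{TMG}, if $\rho\le1+25L\Delta\epsilon^{-2}$, and in particular if $\tau_0\le10^4\sigma_0$.
\end{enumerate}
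\end{proposition}

\begin{proof}
(a) Let $G$ be the number of gradients computed in the iterations $k<T$. Each is kept until a step is accepted or $\tau_k$ doubles, and iteration $T-1$ accepts. Each acceptance lowers $f$ by at least $4\epsilon^2/(25\tau_{\max})$, and there are at most $\log_2(\tau_{\max}/\tau_0)$ doublings. Hence $G\le B/2$. Since $T\le B+\rho\le B+dB/2$,
\[
\FE(\epsilon)\le T+(d+1)G\le(d+2)B,\qquad \RE(\epsilon)\le T+dG\le(d+1)B.
\]

(b) It suffices to show that $N(\Lambda)\le B$ for $\Lambda=\max\{\sigma_0,2L\}$. If $\Lambda=\sigma_0$, both logarithms in \eqref{eq:N} vanish and the claim is immediate. Otherwise $\Lambda=2L\le\tau_{\max}/2$, and a comparison term by term gives
\[
N(\Lambda)\le N(\tau_{\max})-1-25L\Delta\epsilon^{-2}=B+\rho-1-25L\Delta\epsilon^{-2}\le B.
\]
Finally, A1 with $\eta=-\grad f(x_0)/L$ and A2 give $\Delta\ge\|\grad f(x_0)\|^2/(2L)>\epsilon^2/(2L)$. Therefore $1+25L\Delta\epsilon^{-2}>13.5>\log_2 10^4$.
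\end{proof}

For a fixed problem and fixed $x_0$, $\sigma_0$ and $\tau_0$, the conditions on $\rho$ in (a) and (b) hold for all sufficiently small $\epsilon$. Case (b) also covers, for every $\epsilon$, the ratio $\tau_0/\sigma_0=100$ used in the experiments of \cite{TMG}.

\section{Conclusions} \label{sec:conclusions}

The complexity of Int-RFD and Ext-RFD follows from two facts. A failed test doubles a parameter that was below $L$, and an accepted step lowers the objective enough to pay for itself and for halving $\sigma_k$. One potential records both facts, and no upper bound on $\tau_k$ is needed. For $\sigma_0\le2L$ and any $\tau_0\ge\sigma_0$, both methods reach an $\epsilon$-critical point within
\[
25L\big(f(x_0)-\flow\big)\epsilon^{-2}+\log_2\frac{2L}{\sigma_0}+\log_2^+\frac{2L}{\tau_0}
\]
iterations. The leading term is at most half of that in \cite{TMG}, and the logarithmic dependence on $\sigma_0$ cannot be removed.

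\end{document}
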